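\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\Top}{\mathsf{Top}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Deterministic Proof for\\ Online Facility Location with Submodular Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Patton, Russo, and Singla studied online facility location when opening costs
are arbitrary and connection costs are aggregated by a submodular norm. Their
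randomized algorithm loses a factor $O(\log\rho)$ on the optimal opening cost
and a constant on the optimal connection cost, where $\rho$ is a parameter of
the norm. We prove their theorem from the definitions in about a page, using a
deterministic algorithm. The proof needs no probability and no rounding of
opening costs into levels, and it treats uniform and non-uniform costs alike.
Changing one constant in the algorithm improves the competitive ratio to
$O(\log\rho/\log\log\rho)$, which is optimal for every submodular norm that
gives all standard basis vectors the same length.
\end{abstract}

\setcounter{tocdepth}{1}
{\small\tableofcontents}

\section{Introduction}

Facility location asks for a balance between the price of opening facilities
and the distances that clients travel to reach them. The classical objective
adds these distances up. Other norms, such as $\ell_p$ and Top-$k$ norms, put
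more weight on the clients who are served worst. For the sum objective, the
online problem has been well understood since the work of Meyerson~\cite{Mey01}
and Fotakis~\cite{Fot08}. Patton, Russo, and Singla~\cite{PRS23} introduced
submodular norms and showed that a logarithmic guarantee holds for this whole
class.

Their argument is short when all facilities have the same price, but general
prices take considerably more work \cite[Section~3.2 and Appendix~B.2]{PRS23}.
Prices are rounded to powers of two, and each request samples a price level
from a distribution with an implicitly defined cap. The analysis has a stopping
time for each optimal facility, distance scale, and price level. It bounds the
expected spending before each of these times, and then compares levels to show
that this spending accounts for a constant share of the cost. We know of no
other proof, and so we ask:

\begin{quote}
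\emph{Can arbitrary opening costs be handled by one direct charging argument,
without price levels or randomization?}
\end{quote}

We show that they can. Each request receives a budget, which it may spend once,
on any facility in a ball around it. Opening costs enter only through the test
of whether the available budgets cover the price of a facility.

\subsection{Norms and Submodularity}

All norms below are \emph{monotone}, meaning that $\|u\|\le\|v\|$ whenever
$0\le u\le v$. We write $e_1,\dots,e_n$ for the standard basis and $\ones$ for
the all-ones vector. For $S\subseteq[n]$, the vector $u_S$ agrees with $u$ on
$S$ and is zero elsewhere, and $u_{\le i}:=u_{[i]}$.

\begin{definition}[Submodular Norm \cite{PRS23}]
Let $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. We call a
monotone norm \emph{submodular} when
\[
\|u\vee v\|+\|u\wedge v\|\le\|u\|+\|v\|\qquad\text{for all }u,v\in\R^n_+ .
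\]
\end{definition}

Guarantees are stated in terms of $\rho:=\|\ones\|/\min_i\|e_i\|\ge1$, which is
$n^{1/p}$ for $\ell_p$ and $k$ for Top-$k$. Logarithms have base $2$ unless
marked otherwise, and $O(\log\rho)$ stands for $O(1+\log\rho)$.

\subsection{Results}

\paragraph*{Online Facility Location}
An instance consists of a metric space $(\cM,d)$, opening costs
$f:\cM\to\R_+$, a norm, and requests $x_1,\dots,x_n\in\cM$ that are revealed
in order. On seeing $x_i$, the algorithm connects it to the nearest open
facility, or opens one new facility and connects it there. Write $F_i$ for the
facilities open after step $i$, with $F_0=\emptyset$ and
$d(x,\emptyset)=\infty$. The algorithm pays $f(F_n)+\|\bd\|$, where
$f(F):=\sum_{q\in F}f(q)$ and $d_i:=d(x_i,F_i)$. We compare it with any offline
solution $F^*$, whose connection costs are $d_i^*:=d(x_i,F^*)$.

We take $\cM$ to be finite in the main text, only so that a certain minimum is
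attained. Appendix~\ref{app:infinite} removes this assumption, adding $1$ to
each coefficient below.

\begin{theorem}\label{thm:main}
For every submodular norm and every $b\ge2$, a deterministic online algorithm
achieves, for arbitrary opening costs,
\[
f(F_n)+\|\bd\|\;\le\;4\lceil\log_b(2\rho)\rceil\cdot f(F^*)+(8b+4)\cdot\|\bd^*\|.
\]
\end{theorem}

With $b=2$ the bound is $4\lceil\log(2\rho)\rceil f(F^*)+20\|\bd^*\|$. This is
the guarantee $O(\log\rho)\cdot f(F^*)+O(1)\cdot\|\bd^*\|$ of
\cite[Theorem~1.8]{PRS23}, now without randomization. Taking
$b=\max\{2,\sqrt{\log\rho}\}$ gives a better overall ratio.

\begin{corollary}\label{cor:tight}
Online facility location with a submodular norm has a deterministic algorithm
whose competitive ratio is $O(\log\rho/\log\log\rho)$ for $\rho\ge4$, and
$O(1)$ otherwise.
\end{corollary}

For every monotone norm, \cite[Theorem~B.2]{PRS23} gives a lower bound of
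$\Omega(\log\sigma/\log\log\sigma)$ on the competitive ratio, where
$\sigma=\|\ones\|/\max_i\|e_i\|$. Corollary~\ref{cor:tight} is therefore
optimal whenever all the $\|e_i\|$ are equal, as they are for $\ell_p$,
Top-$k$, and ordered norms.

\paragraph*{Symmetric Norms}
A norm is \emph{symmetric} if permuting coordinates does not change it. The
consequence for such norms \cite[Corollary~1.9]{PRS23} also becomes
deterministic.

\begin{corollary}\label{cor:sym}
Online facility location with a symmetric norm has a deterministic
$O(\log\rho)$-competitive algorithm.
\end{corollary}

\paragraph*{Techniques}
The algorithm combines three existing ideas. From \cite{PRS23} we take the
auxiliary costs that dominate the true connection costs, their marginal
contributions to the norm, and the inequality for these marginals
(Lemma~\ref{lem:marginals}). From Fotakis's deterministic $\ell_1$
algorithm~\cite{Fot08} we take the rule that nearby requests jointly pay for a
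facility and are then retired, where ``nearby'' means a small fraction of the
distance to the open facilities. From the primal-dual method
\cite{JV01,Fot07,NW13} we take the step of raising a variable until a request
can connect or some facility is paid for.

Our contribution is to let one variable set both the budget of a request and
the radius within which it may be spent. A triangle inequality then shows that
requests of the same scale around any point $z$ hold at most $f(z)$ in total
(Claim~\ref{clm:scale}). It does not matter which facilities the algorithm
buys or what they cost, and this is why price levels disappear. This one claim
replaces the entire long-distance analysis of \cite{PRS23}. For $\ell_1$ it
also yields the optimal deterministic ratio $O(\log n/\log\log n)$, when $n$ is
known, without the hierarchical decomposition and potential function of
\cite{Fot08}.

\subsection{Further Related Work}

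Grouping the requests around an optimal facility into geometric scales goes
back to Meyerson~\cite{Mey01}, and \cite{PRS23} observed that $O(\log\rho)$
scales suffice. Our scales are defined by the algorithm's own variables, as in
Umboh's analysis of online rent-or-buy problems~\cite{Umb15}. Recent work on
non-uniform opening costs concerns the $\ell_1$ objective with random arrivals.
Peng and Tang~\cite{PT26} give a deterministic random-order algorithm that also
avoids price levels, and Grandoni, Leonardi, and Russo~\cite{GLR26} analyze
Meyerson's level-based rule for randomly ordered batches. For other online
problems with norm objectives, see \cite{KMS24,KMPS26}.

\paragraph*{Paper Outline.}
Section~\ref{sec:norms} records the one consequence of submodularity that we
need. Section~\ref{sec:ofl} gives the algorithm and proves
Theorem~\ref{thm:main}. The appendices cover symmetric norms and infinite
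metric spaces.

\section{Submodular Norms}\label{sec:norms}

The following inequality appears within the proof of
\cite[Theorem~3.1]{PRS23}.

\begin{lemma}\label{lem:marginals}
For a submodular norm and $y\in\R^n_+$, let
$\delta_i:=\|y_{\le i}\|-\|y_{\le i-1}\|$. Then
$\sum_{i\in S}\delta_i\le\|y_S\|$ for every $S\subseteq[n]$.
\end{lemma}

\begin{proof}
For $i\in S$, the vectors $y_{\le i-1}$ and $y_{S\cap[i]}$ have maximum
$y_{\le i}$ and minimum $y_{S\cap[i-1]}$. Hence
$\delta_i\le\|y_{S\cap[i]}\|-\|y_{S\cap[i-1]}\|$, and the sum over $i\in S$
telescopes.
\end{proof}

Corollary~\ref{cor:sym}, but not Theorem~\ref{thm:main}, also uses the
approximation of \cite[Lemma~2.5]{PRS23}. We prove it and deduce the corollary
in Appendix~\ref{app:sym}.

\begin{lemma}\label{lem:sym}
For every symmetric norm there is a submodular norm $\|\cdot\|'$ with
$\|u\|\le\|u\|'\le2(1+\log\rho)\|u\|$ for all $u\in\R^n_+$.
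\end{lemma}

\section{Online Facility Location with Submodular Norms}\label{sec:ofl}

\subsection{The Algorithm}

Set $\lambda:=2b+1$. At step $i$ the algorithm chooses an \emph{auxiliary cost}
$y_i\ge0$, which never changes afterwards. This number determines the
\emph{budget} and the \emph{ball} of request $i$:
\[
\delta_i:=\|y_{\le i}\|-\|y_{\le i-1}\|
\qquad\text{and}\qquad
B_i:=\{q\in\cM: d(x_i,q)\le y_i/\lambda\}.
\]
Budgets are nonnegative and sum to $\|y\|$. The set $A$, initially empty, holds
the requests that have not yet spent their budgets.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Serving request $x_i$}\label{alg:main}
Add $i$ to $A$.\;
Raise $y_i$ from $0$, letting $\delta_i$ and $B_i$ grow with it, until one of
the following holds:\;
\Indp
\textbf{(C)}\quad $d(x_i,F_{i-1})\le y_i$;\;
\textbf{(O)}\quad some $q\in B_i$ satisfies
$\sum_{j\in A:\,q\in B_j}\delta_j\ge f(q)$.\;
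\Indm
\eIf{\textnormal{(C)} holds}{
  connect $x_i$ to the nearest open facility.\;
}{
  open one such $q$, connect $x_i$ to it, and remove from $A$ every $j$ with
  $q\in B_j$.\;
}
\end{algorithm}

The budget $\delta_i$ is a continuous, nondecreasing, unbounded function of
$y_i$. So for each $q$, the values of $y_i$ at which $q$ witnesses (O) form a
nonempty closed half-line. Since $\cM$ is finite, there is a least value
satisfying (C) or (O), and Algorithm~\ref{alg:main} is well defined. If $q$ is
opened, then $d(x_i,q)\le y_i<d(x_i,F_{i-1})$, so $q$ is new and is the open
facility nearest to $x_i$. In both branches,
\begin{equation}\label{eq:sandwich}
d_i\;\le\;y_i\;\le\;d(x_i,F_{i-1}).
\end{equation}

\subsection{The Analysis}

\paragraph*{Proof outline for Theorem~\ref{thm:main}}
The budgets pay for the algorithm, so it suffices to bound their sum. Condition
(O) stops unspent budgets from piling up around an optimal facility $z$. The
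concern is that they might be spent on other facilities again and again. But
when a request near $z$ spends its budget, a facility opens close to $z$, and
all later requests near $z$ have auxiliary costs smaller by a factor of $b$.
Each scale therefore contributes at most $f(z)$. Scales far below the largest
one contribute little, by submodularity.

\begin{claim}\label{clm:cost}
The algorithm pays at most $2\|y\|$.
\end{claim}

\begin{proof}
By \eqref{eq:sandwich}, $\|\bd\|\le\|y\|$. By (O), each facility costs at most
the total budget of the requests that leave $A$ when it opens. No request
leaves twice, so $f(F_n)\le\sum_i\delta_i=\|y\|$.
\end{proof}

\begin{claim}\label{clm:scale}
For $z\in\cM$ and $s>0$, let
\[
R(z,s):=\{\,j\in[n]:\ \lambda\, d(x_j,z)<y_j\ \text{ and }\ s<y_j\le bs\,\}.
\]
Then $\sum_{j\in R(z,s)}\delta_j\le f(z)$.
\end{claim}

\begin{proof}
Assume that $R:=R(z,s)$ is nonempty, and let $i$ be its last request. Note that
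$z\in B_j$ for all $j\in R$. Suppose that some $j\in R$ left $A$ before step
$i$. Then $B_j$ contains a facility $q\in F_{i-1}$. By \eqref{eq:sandwich} and
$y_j<by_i$,
\[
y_i\;\le\;d(x_i,q)\;\le\;d(x_i,z)+d(z,x_j)+d(x_j,q)
\;\le\;\frac{y_i+2y_j}{\lambda}\;<\;\frac{(1+2b)\,y_i}{\lambda}\;=\;y_i,
\]
a contradiction. Hence $R\subseteq A$ while $y_i$ is being raised.

Now suppose that $\sum_{j\in R}\delta_j>f(z)$. This inequality and
$\lambda\,d(x_i,z)<y_i$ are strict, so both survive a small decrease of $y_i$.
Then (O) holds with $q=z$ at the smaller value, contradicting the minimality of
$y_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Claim~\ref{clm:cost} we may assume $y\neq0$. Put
$L:=\lceil\log_b(2\rho)\rceil$ and $\tau:=b^{-L}\max_i y_i$. Since
$\|y\|\ge y_i\|e_i\|$ for every $i$,
\[
\tau\|\ones\|\;\le\;\frac{\max_i y_i}{2\rho}\,\|\ones\|
\;=\;\tfrac12\max_i y_i\cdot\min_i\|e_i\|\;\le\;\tfrac12\|y\|.
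\]
Let $S:=\{i: y_i\le\max(\lambda d_i^*,\tau)\}$. Then
$y_S\le\lambda\bd^*+\tau\ones$, so Lemma~\ref{lem:marginals} gives
\begin{equation}\label{eq:short}
\sum_{i\in S}\delta_i\;\le\;\|y_S\|\;\le\;\lambda\|\bd^*\|+\tfrac12\|y\|.
\end{equation}
Every $i\notin S$ has $\lambda d_i^*<y_i$ and $\tau<y_i\le b^L\tau$. It
therefore lies in $R(z,b^\ell\tau)$ for its nearest $z\in F^*$ and some
$\ell\in\{0,\dots,L-1\}$. By Claim~\ref{clm:scale},
\begin{equation}\label{eq:long}
\sum_{i\notin S}\delta_i\;\le\;L\cdot f(F^*).
\end{equation}
The left sides of \eqref{eq:short} and \eqref{eq:long} add up to $\|y\|$. Hence
$\|y\|\le2L\,f(F^*)+2\lambda\|\bd^*\|$, and Claim~\ref{clm:cost} completes the
proof.
\end{proof}

\section{Conclusion}

The facility location theorem of Patton, Russo, and Singla follows from one
deterministic spending rule, a triangle inequality, and a telescoping sum. The
argument leaves two questions unanswered.

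(i) \emph{Symmetric Norms.} Lemma~\ref{lem:sym} already loses a factor
$O(\log\rho)$ on connection costs, so tuning $b$ does not improve
Corollary~\ref{cor:sym}. Is the ratio $O(\log\rho/\log\log\rho)$ attainable for
every symmetric norm?

(ii) \emph{General Monotone Norms.} Whether a polylogarithmic ratio is possible
for all monotone norms was asked in \cite{PRS23}. Claims~\ref{clm:cost}
and~\ref{clm:scale} hold in that generality, and \eqref{eq:short} is the only
step of our proof that uses submodularity.

{\small
\begin{thebibliography}{KMPS26}

\bibitem[Fot07]{Fot07}
Dimitris Fotakis.
A primal-dual algorithm for online non-uniform facility location.
\emph{Journal of Discrete Algorithms}, 5(1), 2007.

\bibitem[Fot08]{Fot08}
Dimitris Fotakis.
On the competitive ratio for online facility location.
\emph{Algorithmica}, 50(1), 2008.

\bibitem[GLR26]{GLR26}
Fabrizio Grandoni, Stefano Leonardi, and Matteo Russo.
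Metric facility location under batched random order.
arXiv:2611.04920, 2026.

\bibitem[JV01]{JV01}
Kamal Jain and Vijay V. Vazirani.
Approximation algorithms for metric facility location and $k$-median problems
using the primal-dual schema and Lagrangian relaxation.
\emph{Journal of the ACM}, 48(2), 2001.

\bibitem[KMPS26]{KMPS26}
Thomas Kesselheim, Marco Molinaro, Kalen Patton, and Sahil Singla.
Online algorithms via minimax and posterior matching.
arXiv:2608.01616, 2026.

\bibitem[KMS24]{KMS24}
Thomas Kesselheim, Marco Molinaro, and Sahil Singla.
Supermodular approximation of norms and applications.
In \emph{STOC}, 2024.

\bibitem[Mey01]{Mey01}
Adam Meyerson.
Online facility location.
In \emph{FOCS}, 2001.

\bibitem[NW13]{NW13}
Chandrashekhar Nagarajan and David P. Williamson.
Offline and online facility leasing.
\emph{Discrete Optimization}, 10(4), 2013.

\bibitem[PRS23]{PRS23}
Kalen Patton, Matteo Russo, and Sahil Singla.
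Submodular norms with applications to online facility location and stochastic
probing.
In \emph{APPROX/RANDOM}, 2023. Statement numbers refer to arXiv:2310.04548.

\bibitem[PT26]{PT26}
Bo Peng and Zhihao Gavin Tang.
Random-order online facility location beyond uniform opening costs.
arXiv:2607.22496, 2026.

\bibitem[Umb15]{Umb15}
Seeun Umboh.
Online network design algorithms via hierarchical decompositions.
In \emph{SODA}, 2015. arXiv:1410.4240.

\end{thebibliography}
}

\appendix

\section{Omitted Proofs from Section~\ref{sec:norms}}\label{app:sym}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Scale so that $\|e_1\|=1$, and let $J:=\lfloor\log\rho\rfloor$. For
$0\le j\le J$, let $k_j$ be the least $k$ with $\|\ones_{\le k}\|\ge2^j$, and
let $k_{J+1}:=n+1$. Write $\Top_k(u)$ for the sum of the $k$ largest entries of
$u$, and define
\[
\|u\|':=\sum_{j=0}^J2^{j+1}\,\frac{\Top_{k_j}(u)}{k_j}.
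\]
This norm is submodular, because
$\Top_k(u)=\int_0^\infty\min(k,|\{i:u_i>t\}|)\,dt$ and the set function
$T\mapsto\min(k,|T|)$ is submodular.

Assume that $u$ is sorted in decreasing order. Averaging $u_{\le k}$ over the
permutations of its first $k$ coordinates gives
$\|\ones_{\le k}\|\cdot\Top_k(u)/k\le\|u\|$. So each of the $J+1$ terms of
$\|u\|'$ is at most $2\|u\|$. Conversely, the entries $u_i$ with
$k_j\le i<k_{j+1}$ are at most $\Top_{k_j}(u)/k_j$, and the indicator vector of
this block has norm less than $2^{j+1}$. The triangle inequality over the
blocks gives $\|u\|\le\|u\|'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Run Algorithm~\ref{alg:main} with $b=2$ on $\|\cdot\|'$, whose parameter is at
most $2(1+\log\rho)\rho$. The cost in the original norm is at most
$O(\log\rho)f(F^*)+20\|\bd^*\|'=O(\log\rho)\,(f(F^*)+\|\bd^*\|)$.
\end{proof}

\section{Omitted Details from Section~\ref{sec:ofl}: Infinite Metric Spaces}
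\label{app:infinite}

If $\cM$ is infinite, the values satisfying (C) or (O) still form a half-line,
but it may not contain its infimum $t_i$. We let the algorithm overshoot
slightly. Define
\[
\mu_i:=\inf_{q\in\cM}\bigl(f(q)+d(x_i,q)\|e_i\|\bigr)\le f(F^*)+\|\bd^*\|
\qquad\text{and}\qquad
\varepsilon_i:=\frac{\mu_i}{4(n+1)\|\ones\|}.
\]
We assume only that every request sequence has an offline optimum, as the
statement of \cite[Theorem~1.8]{PRS23} presupposes. Then $\mu_i=0$ forces
$f(x_i)=0$. Indeed, otherwise $n$ requests at $x_i$ could be served at
arbitrarily small cost but not at cost zero.

The algorithm now takes $y_i:=\min\{t_i+\varepsilon_i,\ d(x_i,F_{i-1})\}$. This
value satisfies (C) or (O). That is clear if $\varepsilon_i>0$, and if
$\varepsilon_i=0$ then $q=x_i$ witnesses (O) at every value. So
\eqref{eq:sandwich} and Claim~\ref{clm:cost} remain true. Moreover, with
$\varepsilon:=\max_i\varepsilon_i$, no value below $y_i-\varepsilon$ satisfies
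(O) at step $i$.

In the definition of $R(z,s)$, strengthen the first condition to
$\lambda\,d(x_j,z)+\varepsilon<y_j$. The proof that $R\subseteq A$ at the last
step $i\in R$ is unchanged. At values just below $y_i-\varepsilon$, the ball of
$i$ still contains $z$, yet (O) fails. Since $\delta_i$ is
$\|e_i\|$-Lipschitz in $y_i$, we get
$\sum_{j\in R}\delta_j\le f(z)+\varepsilon\|\ones\|$.

Finally, take $S:=\{i:y_i\le\max(\lambda d_i^*+\varepsilon,\tau)\}$. The right
side of \eqref{eq:short} grows by $\varepsilon\|\ones\|$. The right side of
\eqref{eq:long} grows by at most $n\varepsilon\|\ones\|$, since at most $n$ of
the sets $R(z,b^\ell\tau)$ are needed to cover $[n]\setminus S$. The bound of
Theorem~\ref{thm:main} therefore grows by at most
\[
4(n+1)\,\varepsilon\|\ones\|\;=\;\max_i\mu_i\;\le\;f(F^*)+\|\bd^*\|.
\]

\end{document}
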